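# Learning Hybrid Interpretable Models: Optimal Rates, Gating, and Transparency

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid model uses a gate to route each input to a simple classifier or to a black box. The PAC bound of Ferry, Laberge and Aïvodji for such models requires finite hypothesis spaces and a hybrid model that never errs. We remove both assumptions and determine the minimax excess risk up to a universal constant. The rate is a function of the three VC dimensions, the transparency, the error of each component, the sample size, and the confidence. First, the dimension of each component is multiplied only by that component's error, and its cost is capped by the mass it receives. Second, the dimension of the gate is multiplied by the *smaller* of the two errors, with a logarithm that we prove necessary. The resulting bound can be polynomially smaller than the optimal agnostic bound for general VC classes. Third, we give a learner that keeps the gate and the simple component interpretable and is optimal in terms of their cardinality. Empirical risk minimization satisfies neither guarantee.

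## 1. Introduction

When predictions have serious consequences, one would like to explain as many of them as possible. Hybrid interpretable models let a simple classifier answer on a region of the input space and leave the rest to a black box (Wang, 2019; Wang and Lin, 2021). The probability of that region is the *transparency*. Recent work trains the simple part as a decision list (Frost et al., 2024) or a tree (Schwartz et al., 2026).

How much data does such a system need? Ferry et al. (2023, Theorem 1) bound the failure probability of empirical risk minimization (ERM) when all spaces are finite and some hybrid model is perfect. They point out that their bound is loose, and vacuous at transparencies 0 and 1. From its shape they infer a "sweet spot" for the transparency.

General PAC theory now gives more. For a class of VC dimension $d$ with best risk $L$, the optimal excess risk from $M$ examples is of order

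$$\sqrt{\frac{L\,(d+\ln(1/\delta))}{M}}+\frac{d+\ln(1/\delta)}{M}.\tag{1}$$

This is due to Hanneke (2016) for $L=0$ and to Mathiasen et al. (2026) in general, following Hanneke et al. (2024). Hanneke and Shaeiri (2026) give a short proof. Applied to the class of all hybrid models, (1) is the strongest earlier guarantee we know. However, it charges the dimension of the black box for the mistakes of the simple model, and it ignores the transparency. Multi-group learning controls the error on each region of a family (Tosh and Hsu, 2022; Bergam et al., 2026; Okoroafor, 2026), which is a different objective from the total risk.

If the gate were known, one could apply (1) on each side of it. The difficulty is that the gate is learned together with both components. Our contributions are the following.

- We determine the minimax excess risk of hybrid models with a learned gate, with no logarithmic gap in any parameter (Theorem 1).
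- We give a learner whose output has an interpretable gate and simple component, and whose cost for choosing them does not depend on the error of the black box (Theorem 2).
- We show that no learner confined to the original hybrid space, ERM included, has these guarantees (Proposition 3).
- We show that the worst-case rate has no sweet spot, beyond constant factors.

## 2. Hybrid Interpretable Models: a Minimax Analysis

This section states the results and compares them with earlier bounds. The learners are described in **Section 3**.

### 2.1 Definitions

Let $\mathcal H_s$ and $\mathcal H_c$ be sets of classifiers $\mathcal X\to\{-1,+1\}$, and let $\mathcal P$ be a set of regions of $\mathcal X$. Their VC dimensions are at most the integers $d_s,d_c,d_g\ge1$, respectively. All three sets are nonempty, and we take them countable to avoid measurability questions. A triplet $h=\langle h_c,h_s,\Omega\rangle\in\mathrm{Hyb}:=\mathcal H_c\times\mathcal H_s\times\mathcal P$ predicts with $h_s$ on $\Omega$ and with $h_c$ elsewhere.

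For a distribution $\mathcal D$ of examples $z=(x,y)$, write $\mathcal L(f)=\mathbb P[f(x)\ne y]$. Let $\bar C=1-C$, $0\le L_s\le C$ and $0\le L_c\le\bar C$. A triplet has **type** $(C,L_s,L_c)$ if

$$\mathbb P[x\in\Omega]=C,\qquad \mathbb P[x\in\Omega,\ h_s(x)\ne y]\le L_s,\qquad \mathbb P[x\notin\Omega,\ h_c(x)\ne y]\le L_c.$$

Let $L_{\min}$ and $L_{\max}$ be the smaller and the larger of $L_s,L_c$.

A learner maps $M\geq 1$ i.i.d. examples, and possibly random bits, to a binary classifier $\hat f$. The letter $K$ denotes a universal constant that may change from line to line. We set

$$\rho(L,d):=\sqrt{\frac{Ld}{M}}+\frac dM,\qquad\text{so that}\qquad \rho(L+a,d)\le a+2\rho(L,d)\quad\text{for }a\ge0.\tag{2}$$

### 2.2 The Optimal PAC Bound for Hybrid Models

The rate is $\mathcal E=\mathcal E_s+\mathcal E_c+\mathcal E_g+\mathcal E_\delta$, where

$$\begin{aligned}
\mathcal E_s&=\min\{C,\ \rho(L_s,d_s)\},&\qquad \mathcal E_c&=\min\{\bar C,\ \rho(L_c,d_c)\},\\
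\mathcal E_g&=\min\{C,\ \bar C,\ \rho(L_{\min},\Lambda d_g)\},&\qquad \mathcal E_\delta&=\min\{1,\ \rho(L_s+L_c,\ln\tfrac1\delta)\},
\end{aligned}$$

and

$$\Lambda=\ln\Big(e+\frac{L_{\max}}{L_{\min}+d_g/M}\Big).$$

**Theorem 1.** *There is a universal constant $K$ for which the following hold.*

*(a) For all spaces, all $M$ and all $\delta\in(0,1/2]$, there is a learner such that, for every $\mathcal D$ and every $h\in\mathrm{Hyb}$ of any type $(C,L_s,L_c)$,*

$$\mathbb P\big[\mathcal L(\hat f)>\mathcal L(h)+K\mathcal E\big]\le\delta.$$

*(b) For all $d_s,d_c,d_g,M$, all $\delta\in(0,1/20]$ and every type, there are a finite $\mathcal X$ and spaces obeying these dimension bounds with the following property. For every learner, there are a distribution $\mathcal D$ and a Bayes-optimal $h\in\mathrm{Hyb}$ of that type such that*

$$\mathbb P\big[\mathcal L(\hat f)\ge\mathcal L(h)+\mathcal E/K\big]>\delta.$$

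*Proof.* See Appendix A for (a) and Appendix B for (b). ∎

The learner is not told the type, so it competes with the best value of $\mathcal L(h)+K\mathcal E$ over all triplets.

The least expected term is $\mathcal E_g$. Up to $\Lambda$, the gate costs only as much as if both components were as accurate as the better one. The logarithm is a constant when the two errors are comparable, and it never multiplies $d_s$ or $d_c$.

**Comparison with the general bound.** The VC dimension of $\mathrm{Hyb}$ is of order $d_s+d_c+d_g$ in the worst case. Put $r=L_{\max}/(L_{\min}+d_g/M)$. From $\Lambda\le1+\min\{r,\sqrt r\}$ we get $\rho(L_{\min},\Lambda d_g)\le3\rho(L_{\max},d_g)$. Hence $\mathcal E$ never exceeds a constant times (1) with $d=d_s+d_c+d_g$ and $L=L_s+L_c$.

It can be much smaller. Take $d_s$, $L_s>0$ and $\delta$ constant, $d_c=d_g=\lceil\sqrt M\rceil$, and $L_c=M^{-1/2}$. Then (1) is of order $M^{-1/4}$, whereas $\mathcal E=O(M^{-1/2}\ln M)$.

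**Comparison with Ferry et al.** In the finite realizable case, they bound the probability of a risk above $\epsilon$ by the sum, over $\Omega\in\mathcal P$, of

$$\mathcal B=(1-|\mathcal H_c|)C^M+(1-|\mathcal H_s|)\bar C^M+|\mathcal H_c|(\bar Ce^{-\epsilon}+C)^M+|\mathcal H_s|(Ce^{-\epsilon}+\bar C)^M,$$

where $C$ is the transparency of $\Omega$. Let $N\sim\mathrm{Bin}(M,\bar C)$. The two terms involving $\mathcal H_c$ add up to at least

$$\mathbb E\min\{1,|\mathcal H_c|e^{-\epsilon N}\}\ \ge\ \tfrac12\min\{1,|\mathcal H_c|e^{-2\epsilon\bar CM}\},$$

by Markov's inequality. The other two terms are symmetric. So, for $\delta\le1/4$, having $\mathcal B\le\delta$ requires

$$\epsilon\ \ge\ \max\Big\{\frac{\ln(|\mathcal H_s|/(2\delta))}{2CM},\ \frac{\ln(|\mathcal H_c|/(2\delta))}{2\bar CM}\Big\}.$$

For the sum to be at most $\delta$, some region must also satisfy this with $\delta/|\mathcal P|$ in place of $\delta$. In the same setting, Theorem 1 gives a risk of order at most

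$$\min\Big\{C,\frac{d_s}M\Big\}+\min\Big\{\bar C,\frac{d_c}M\Big\}+\min\Big\{C,\bar C,\frac{d_g}M\Big\}+\frac{\ln(1/\delta)}M.$$

A VC dimension is at most the binary logarithm of the cardinality, so this is never larger, up to a constant. It also remains informative at $C\in\{0,1\}$, and for a black box of arbitrary dimension when $\bar C$ is small.

### 2.3 Keeping the Output Interpretable

The learner of Theorem 1 aggregates many triplets, so its output need not be interpretable. We now require the gate to belong to $\mathcal P$ and the simple component to $\mathcal H_s$. Only the black box, which is opaque in any case, may be an aggregate.

Let $\kappa\ge1$ be such that the functions $h_s\mathbb 1_\Omega$ take at most $e^\kappa$ patterns on any $M$ inputs. One may take $\kappa=\max\{1,\ln(|\mathcal H_s||\mathcal P|)\}$ for finite spaces. In general, Sauer's lemma allows $\kappa=(d_s+d_g)\ln(eM)$.

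**Theorem 2.** *For all spaces, all $M$ and all $\delta\in(0,1/2]$, there is a learner returning $\hat f=\langle\hat f_c,\hat h_s,\hat\Omega\rangle$, with $\hat h_s\in\mathcal H_s$ and $\hat\Omega\in\mathcal P$, that has the following guarantee. For every $\mathcal D$ and every $h\in\mathrm{Hyb}$ of type $(C,L_s,L_c)$, with probability at least $1-\delta$,*

$$\mathcal L(\hat f)\le\mathcal L(h)+K\big(\rho(L_s,\kappa)+\mathcal E_c+\mathcal E_\delta\big).$$

*If $C\ge\kappa/M$ and $\delta\le1/20$, this rate is optimal in the sense of Theorem 1(b) over spaces with $|\mathcal H_s||\mathcal P|\le e^\kappa$.*

*Proof.* See Appendices A and B. ∎

In particular, if the simple part of $h$ is correct on the inputs it covers, then choosing the interpretable part costs $\kappa/M$, however noisy the other inputs are.

One can also impose a target transparency $\psi$, provided some region attains it. With probability $1-\delta$, a further $M$ unlabeled inputs estimate all transparencies to within $\Delta=K\sqrt{(d_g+\ln(1/\delta))/M}$. Run the learner on the regions whose estimate is at least $\psi-\Delta$. With probability $1-2\delta$, the output has transparency at least $\psi-2\Delta$ and obeys Theorem 2 against any given triplet with $C\ge\psi$.

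The next result shows that the learner must be allowed to leave $\mathrm{Hyb}$.

**Proposition 3.** *For integers $1\le d\le M$, there are spaces with $|\mathcal H_s|=|\mathcal H_c|=1$ and $|\mathcal P|=2^d$ with the following property. For every learner with output in $\mathrm{Hyb}$, there are a distribution and a triplet $h$ with $L_s=0$ such that $\mathcal L(\hat f)\ge\mathcal L(h)+\frac1{30}\sqrt{d/M}$ with probability more than $1/20$.*

*Proof.* See Appendix B. ∎

On these instances, at constant confidence, Theorem 2 gives $O(d/M+1/\sqrt M)$.

These results have limitations. The constants are not optimized and the learners are not computationally efficient. They use $\delta$ and random bits during training, which the learner of Mathiasen et al. does not. Optimality is in the worst case over spaces, and for Theorem 2 it is in terms of $\kappa$ rather than $d_s$ and $d_g$.

### 2.4 Revisiting the Sweet Spot

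Fix the dimensions and two conditional error rates $\nu_s,\nu_c\in[0,1]$. Let $\mathcal E(C)$ be the rate for the type $(C,\nu_sC,\nu_c\bar C)$. If $C\ge1/2$, then $\mathcal E_s+\mathcal E_\delta\ge\mathcal E(1)/2$. If $C\le1/2$, then $\mathcal E_c+\mathcal E_\delta\ge\mathcal E(0)/2$. Therefore

$$\mathcal E(C)\ge\tfrac12\min\{\mathcal E(0),\mathcal E(1)\}\qquad\text{for all }C.$$

By Theorem 1, no intermediate transparency lowers the minimax excess risk by more than a constant factor below the better endpoint. Hybrid models can still outperform both components, because $\mathcal L(h)$ may be lower, or because a space may become simpler when restricted to a region.

### 2.5 Takeaways

1. Each component pays for its dimension at its own error level, and never more than the mass it receives.
2. The gate pays at the smaller error level, with a necessary logarithm.
3. An interpretable gate and simple model can be selected at the error level of the simple model alone.

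## 3. Bagging with Two Margins: Learning at the Optimal Rate

Both learners average penalized ERMs fitted on random halves of the data. Random halves, and the comparison of retained with omitted examples through Rademacher signs, come from Mathiasen et al. (2026) and Hanneke and Shaeiri (2026). The latter subtract a constant margin from the loss in their analysis.

What we add is a margin that *depends on the gate*, is selected by the ERM, and sets the weight of each vote. Treating the two components unequally is similar in spirit to the asymmetric regret bounds of Even-Dar et al. (2008).

### 3.1 Weighted Models

A weighted model $w$ consists of a classifier $h_w$, a margin function $\eta_w$ with values in $\{1,\frac12,\frac14,\dots\}$, and a complexity $D_w$. When $h_w$ is a triplet, $\eta_w$ equals a constant $\eta_s$ on $\Omega$ and a constant $\eta_c$ elsewhere. Write $\eta_{\min}$ and $\eta_{\max}$ for the smaller and the larger constant.

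**Learner 1** (Theorem 1) uses all triplets and all pairs of margins, with

$$D_w=\frac{d_s}{\eta_s}+\frac{d_c}{\eta_c}+\frac{d_g}{\eta_{\max}}\ln\frac{e\,\eta_{\max}}{\eta_{\min}}.$$

It also uses each standalone $h_s$ or $h_c$ with each constant margin $\eta$, with $D_w=d_s/\eta$ or $D_w=d_c/\eta$, respectively.

**Learner 2** (Theorem 2) uses all triplets and all pairs of margins, with $D_w=\kappa/\eta_s+d_c/\eta_c$. It also uses the triplets $\langle+1,h_s,\Omega\rangle$ with a constant black box, with $D_w=\kappa/\eta_s+1/\eta_c$.

Define the weighted error and the penalty by

$$\xi_w(z)=(1+\eta_w(x))\,\mathbb 1[h_w(x)\ne y],\qquad\Gamma_w=(K_0+8)D_w,$$

where $K_0$ is the constant of Lemma 5. For a multiset $T$ of examples, let $w(T)$ minimize $2\sum_{z\in T}\xi_w(z)+\Gamma_w$, with ties broken by a fixed enumeration. The minimum exists because the objective takes finitely many values below any given level.

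### 3.2 The Vote

Given a sample $S$, let $T$ retain each example independently with probability $1/2$. Let $U$ be independent of $T$ and uniform on $[-1,1]$. Put

$$F_S(x)=\mathbb E_T\big[(1+\eta_{w(T)}(x))\,h_{w(T)}(x)\big].$$

For Learner 1, let $Q_S$ be the law of the classifier $\operatorname{sign}(F_S-U)$, with $\operatorname{sign}(0)=1$.

For Learner 2, let $(h_s^T,\Omega^T)$ be the interpretable part of $w(T)$, and put

$$G_S(x)=\mathbb E_T\big[h_s^T(x)\mathbb 1_{\Omega^T}(x)\big],\qquad m_S(x)=\mathbb P_T[x\notin\Omega^T].$$

Let $Q_S$ be the law of the triplet $\langle\operatorname{sign}(F_S-G_S-Um_S),\,h_s^T,\,\Omega^T\rangle$. Its black box moves the mean prediction as close to $F_S$ as the gates allow.

We write $\ell(Q,z)=\mathbb P_{f\sim Q}[f(x)\ne y]$ and $\mathcal L(Q)=\mathbb E_z\,\ell(Q,z)$.

### 3.3 Returning a Single Model

If $M<4$, return any triplet; the upper bounds are then trivial. Otherwise let $n=\lfloor M/4\rfloor$ and $t=\ln(7/\delta)$, and form four consecutive blocks of $n$ examples.

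1. From the first two blocks, form $Q=\frac1n\sum_{j=n+1}^{2n}Q_{(z_1,\dots,z_{j-1})}$.
2. Let $N_3$ be the sum of $\ell(Q,z)$ over the third block, and set $\hat\lambda=\sqrt{t/(N_3+t)}$.
3. Let $N(f)$ count the errors of $f$ on the fourth block. Return one draw $\hat f$ from the law proportional to $e^{-\hat\lambda N(f)}Q(df)$.

Step 1 follows Aden-Ali et al. (2023) and its agnostic form in Mathiasen et al. (2026). Step 3 is a Gibbs draw in the manner of Catoni (2007). It only reweights $Q$, so the output of Learner 2 stays interpretable.

## 4. Conclusion

We determined the worst-case cost of learning a hybrid model and how it splits among the simple component, the black box, and the gate. Two questions remain open. One is whether these rates can be reached with few calls to a solver for rule lists. The other is the exact rate for interpretable outputs when $d_s$ and $d_g$ are prescribed separately.

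## Appendix A. Proofs of the Upper Bounds

Below, $\sigma$ is a vector of independent uniform signs. Products of vectors are coordinatewise, and $|g|$ is the number of ones in a binary vector $g$. For Dudley's entropy integral and the Efron–Stein and Hoeffding inequalities, see Boucheron et al. (2013).

### A.1 Rademacher Sums Behind a Gate

**Lemma 4.** *Let $\mathcal G,\mathcal F\subseteq\{0,1\}^b$ be nonempty, with $\mathrm{VC}(\mathcal F)\le d$ and $d\ge1$. Put $\phi(m)=\min\{\mathrm{VC}(\mathcal G)\ln(eb/m),\ \ln|\mathcal G|\}$. There is a random variable $W\ge0$ with $\mathbb EW\le5\sqrt b$ such that, for all nonzero $g\in\mathcal G$ and all $f\in\mathcal F$,*

$$|\langle\sigma,gf\rangle|\le K\sqrt{|g|\,(d+\phi(|g|))}+W.$$

*Proof.* By Haussler (1995), a subset of $\{0,1\}^b$ of VC dimension $v$ is covered at Hamming radius $\epsilon b$ by at most $e(v+1)(2e/\epsilon)^v$ of its own elements, for $0<\epsilon\le1$. We use the simpler bound $(30/\epsilon)^v$, which also holds for $v=0$.

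Fix a real $m\in[1,b]$. Let $\mathcal V_m=\{gf:g\in\mathcal G,\ |g|\le m,\ f\in\mathcal F\}\cup\{0\}$ and $Z_m=\max_{a\in\mathcal V_m}|\langle\sigma,a\rangle|$.

Cover $\{g\in\mathcal G:|g|\le m\}$ at radius $\epsilon m$ by its own elements. The logarithm of the number needed is at most

$$\min\Big\{\mathrm{VC}(\mathcal G)\ln\frac{30b}{\epsilon m},\ \ln|\mathcal G|\Big\}\le\phi(m)\ln\frac{30}\epsilon.$$

Each center $g'$ has at most $m$ ones. So the restriction of $\mathcal F$ to its support is covered at radius $\epsilon m$ by $(30/\epsilon)^d$ elements. Coordinatewise, $|gf-g'f'|\le|g-g'|+g'|f-f'|$. Hence $\mathcal V_m$ has a Euclidean cover of radius $\sqrt{2\epsilon m}$ and size at most $1+(30/\epsilon)^{d+\phi(m)}$. Its elements have norm at most $\sqrt m$, so Dudley's integral gives

$$\mathbb EZ_m\le K\sqrt{m(d+\phi(m))}.$$

Resampling $\sigma_i$ changes it with probability $1/2$, and then lowers $Z_m$ by at most $2a_i$, where $a$ is a maximizer. Efron–Stein thus gives $\operatorname{Var}Z_m\le2m$.

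Let $W=\sum_m(Z_m-\mathbb EZ_m)_+$, summed over $m\in\{b,b/2,b/4,\dots\}\cap[1,b]$. Then $\mathbb EW\le\sum_m\sqrt{2m}\le5\sqrt b$. For a given $g$, use the value of $m$ with $|g|\le m<2|g|$, and note that $\phi(m)\le\phi(|g|)$. ∎

The next lemma bounds an offset Rademacher process in the sense of Liang et al. (2015).

**Lemma 5.** *There is a universal $K_0$ such that, for the weighted models of either learner and any $b\le M$ examples,*

$$\mathbb E\sup_w\Big\{\sum_{i=1}^b\sigma_i\Big(2\xi_w(z_i)-\frac{\eta_w(x_i)}2\Big)-\frac12\sum_{i=1}^b\eta_w(x_i)-K_0D_w\Big\}\le0.$$

*Proof.* The case $b=0$ is trivial. Let $\zeta$ be the vector of coefficients of the $\sigma_i$, and let $A=\sum_i\eta_w(x_i)$. We claim that

$$\langle\sigma,\zeta\rangle\le K\sqrt{AD_w}+W'\quad\text{for all }w,\tag{3}$$

where $W'\geq 0$ does not depend on $w$ and $\mathbb EW'\le K\sqrt b$.

The claim suffices. Indeed, $A\ge\eta_{\min}b$ and $D_w\ge1/\eta_{\min}$, so $b\le AD_w$. After enlarging $K$,

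$$\langle\sigma,\zeta\rangle\le K\sqrt{AD_w}+W'-\mathbb EW'\le\frac A2+\frac{K^2}2D_w+W'-\mathbb EW',$$

and the lemma follows with $K_0=K^2/2$.

To prove (3) for a triplet, let $\omega$ be the indicator vector of $\Omega$ and let $g=\mathbf 1-\omega$. Let $\ell_s,\ell_c$ be the error vectors of $h_s,h_c$. Flipping fixed coordinates preserves VC dimension, so these vectors range over sets of dimension at most $d_g$, $d_s$ and $d_c$. We have

$$\zeta=\omega\Big(2(1+\eta_s)\ell_s-\frac{\eta_s}2\Big)+g\Big(2(1+\eta_c)\ell_c-\frac{\eta_c}2\Big),\qquad A\ge\max\{\eta_{\min}b,\ \eta_s|\omega|,\ \eta_c|g|\}.$$

In each case below, we write $\zeta$ as a combination of at most five vectors, with coefficients bounded by 4 in absolute value. We apply Lemma 4 to each, taking $\mathcal G$ or $\mathcal F$ equal to $\{\mathbf 1\}$ where needed. Zero vectors contribute nothing. We let $W'$ be four times the sum of the boundedly many variables $W$ that arise. It remains to check that the quantities under the square roots are $O(AD_w)$.

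**Learner 1, case $\eta_s\le\eta_c$.** Use the vectors $\mathbf 1,\ell_s,g,g\ell_s,g\ell_c$. The quantities are at most $bd_s+|g|d_c+|g|d_g\ln(eb/|g|)$. The first two terms are at most $Ad_s/\eta_s$ and $Ad_c/\eta_c$. For the third, $\ln x\le x$ gives

$$|g|\ln\frac{eb}{|g|}=|g|\ln\frac{e\eta_c}{\eta_s}+|g|\ln\frac{\eta_sb}{\eta_c|g|}\le|g|\ln\frac{e\eta_c}{\eta_s}+\frac{\eta_sb}{\eta_c}\le\frac{2A}{\eta_c}\ln\frac{e\eta_c}{\eta_s}.$$

The case $\eta_c\le\eta_s$ is symmetric. A standalone $h_s$ needs only $\mathbf 1$ and $\ell_s$, and then $bd_s=AD_w$. The same holds for a standalone $h_c$.

**Learner 2, case $\eta_s\le\eta_c$.** Each of $\omega$, $g$ and $\omega\ell_s$ ranges over at most $e^\kappa$ vectors, and we use these sets as $\mathcal G$. Use the vectors $\omega,\omega\ell_s,g,g\ell_c$. The quantities are at most $2b\kappa+|g|d_c\le2AD_w$.

**Learner 2, case $\eta_c\le\eta_s$.** Use the vectors $\mathbf 1,\ell_c,\omega,\omega\ell_c,\omega\ell_s$. The quantities are at most $bd_c+2|\omega|\kappa\le2AD_w$.

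Triplets with a constant black box are handled as in the last two cases, with $\mathcal H_c=\{+1\}$ and $d_c=1$. ∎

### A.2 The Leave-One-Out Bound

**Lemma 6.** *For either learner, every sample $S=(z_i)$ of size at most $M$, every weighted model $w$ and every $\lambda\in(0,1]$,*

$$\sum_i\ell(Q_{S^{-i}},z_i)\le(1+\lambda)\Big(\sum_i\xi_w(z_i)+\Gamma_w\Big)+\frac8\lambda,$$

*where $S^{-i}$ is $S$ without its $i$-th example.*

*Proof.* Set $u_w(z)=0$ for Learner 1, and $u_w(z)=\mathbb 1[x\in\Omega,\ h_s(x)\ne y]$ for Learner 2. We first show that, for every $S$ and $z$,

$$\ell(Q_S,z)\le\max\Big\{\mathbb E_T\Big[\xi_{w(T)}(z)-\frac{\eta_{w(T)}(x)}2\Big],\ \ \mathbb E_T\,u_{w(T)}(z)\Big\}.\tag{4}$$

The first entry of the maximum equals $(1-yF_S(x))/2$. Also $\ell(Q_S,z)=(1-yp)/2$, where $p$ is the mean prediction of $Q_S$ at $x$.

For Learner 1, $p$ is the projection of $F_S(x)$ onto $[-1,1]$, which gives (4). For Learner 2, $p$ is its projection onto $[G_S(x)-m_S(x),\,G_S(x)+m_S(x)]$. Hence $yp\ge\min\{yF_S(x),\ yG_S(x)+m_S(x)\}$. Since $(1-m_S(x)-yG_S(x))/2=\mathbb E_Tu_{w(T)}(z)$, we again get (4).

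Now draw $T$ from the whole of $S$. Set $\sigma_i=+1$ if example $i$ is omitted and $\sigma_i=-1$ otherwise. Let $\xi_i,\eta_i,u_i$ be the values at $z_i$ for the model $w(T)$, and let $D=D_{w(T)}$. Conditionally on $\sigma_i=1$, the set $T$ is a random half of $S^{-i}$. Moreover, $\mathbb E[X\mid\sigma_i=1]=\mathbb E[(1+\sigma_i)X]$ for any $X$.

Let $B$ be the set of indices $i$ for which the first entry attains the maximum in (4), applied to $(S^{-i},z_i)$. This set depends on $S$ but not on $\sigma$. We obtain

$$\sum_i\ell(Q_{S^{-i}},z_i)\le\mathbb E\sum_{i\in B}(1+\sigma_i)\Big(\xi_i-\frac{\eta_i}2\Big)+\mathbb E\sum_{i\notin B}(1+\sigma_i)u_i.\tag{5}$$

**Indices in $B$.** We have

$$(1+\sigma_i)\Big(\xi_i-\frac{\eta_i}2\Big)=(1-\sigma_i)\xi_i+\sigma_i\Big(2\xi_i-\frac{\eta_i}2\Big)-\frac{\eta_i}2.$$

By Lemma 5 on the examples in $B$, the first term of (5) is at most $\mathbb E\big[\sum_{i\in B}(1-\sigma_i)\xi_i+K_0D\big]$.

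**Indices outside $B$.** Only Learner 2 needs an argument. Let $u=(u_i)_{i\notin B}$. We have $(1+\lambda)\xi_i\ge(1+\lambda+\eta_s)u_i$ and $D\ge\kappa/\eta_s$. Therefore

$$\begin{aligned}
\sum_{i\notin B}\big[(1+\sigma_i)u_i-(1+\lambda)(1-\sigma_i)\xi_i\big]-8D
&\le(2+\lambda+\eta_s)\langle\sigma,u\rangle-(\lambda+\eta_s)|u|-\frac{8\kappa}{\eta_s}\\
&\le4\langle\sigma,u\rangle_+-\sqrt{32\kappa|u|}-\lambda|u|.
\end{aligned}$$

The last expression vanishes at $u=0$. For a fixed $u\ne0$, Hoeffding's inequality bounds the probability that it exceeds $r>0$ by

$$\exp\Big(-\frac{(\sqrt{32\kappa|u|}+\lambda|u|+r)^2}{32|u|}\Big)\le e^{-\kappa-\lambda r/8}.$$

There are at most $e^\kappa$ vectors $u$. A union bound and integration over $r$ show that the maximum over $u$ has expectation at most $8/\lambda$.

Combining the two parts, the right side of (5) is at most

$$(1+\lambda)\,\mathbb E\Big[2\sum_{z\in T}\xi_{w(T)}(z)+\Gamma_{w(T)}\Big]+\frac8\lambda.$$

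Replacing the minimizer $w(T)$ by $w$ can only increase the bracket. Its expectation then equals $\sum_i\xi_w(z_i)+\Gamma_w$. ∎

### A.3 From Leave-One-Out to High Probability

**Lemma 7.** *Fix a weighted model $w$ and let $V_w=\mathbb E_z\xi_w(z)+\Gamma_w/n$. With probability at least $1-\delta$,*

$$\mathcal L(\hat f)\le V_w+K\rho\big(V_w,\ln\tfrac1\delta\big).$$

*Proof.* Let $X_j\in[0,1]$ be adapted to a filtration, with conditional means $\mu_j$, and fix $\lambda\in(0,1]$. Each of the following fails with probability at most $e^{-t}$:

$$\sum X_j\le(1+\lambda)\sum\mu_j+\frac t\lambda,\qquad\sum\mu_j\le(1+\lambda)\Big(\sum X_j+\frac t\lambda\Big).\tag{6}$$

This follows from Markov's inequality, because the conditional means of $e^{\lambda X_j}$ and $e^{-\lambda X_j}$ are at most $e^{(\lambda+\lambda^2)\mu_j}$ and $e^{-\lambda\mu_j/(1+\lambda)}$.

**The mixture $Q$.** Take $X_j=\ell(Q_{(z_1,\dots,z_{j-1})},z_j)$ for $n<j\le2n$, and $\lambda=\sqrt{t/(nV_w+t)}$. In the natural filtration, the conditional means add up to $n\mathcal L(Q)$. So (6) gives

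$$n\mathcal L(Q)\le(1+\lambda)\Big(\sum X_j+\frac t\lambda\Big).$$

Next let $\mathcal A_j$ be generated by the multiset $\{z_1,\dots,z_j\}$ and by $z_{j+1},\dots,z_{2n}$. These $\sigma$-fields grow as $j$ decreases. Since $Q_S$ ignores the order of $S$, the variable $X_j$ is $\mathcal A_{j-1}$-measurable. So (6) gives

$$\sum X_j\le(1+\lambda)\sum\mathbb E[X_j\mid\mathcal A_j]+\frac t\lambda.$$

By exchangeability, $\mathbb E[X_j\mid\mathcal A_j]$ is the average leave-one-out loss on $(z_1,\dots,z_j)$. Lemma 6 and $\sum_{j=n+1}^{2n}1/j\le1$ yield

$$\sum_j\mathbb E[X_j\mid\mathcal A_j]\le(1+\lambda)\Big(\sum_{i=1}^{2n}a_i\xi_w(z_i)+\Gamma_w\Big)+\frac8\lambda,\qquad a_i=\sum_{j=\max\{i,n+1\}}^{2n}\frac1j.$$

Here $a_i\le1$ and $\sum_ia_i=n$. Applying (6) to $a_i\xi_w(z_i)/2$ gives $\sum_ia_i\xi_w(z_i)\le(1+\lambda)n\,\mathbb E\xi_w+2t/\lambda$.

Altogether, with probability at least $1-3e^{-t}$,

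$$\mathcal L(Q)\le(1+\lambda)^4V_w+\frac{Kt}{\lambda n}\le V_w+K\rho(V_w,t).\tag{7}$$

**The final draw.** Condition on the first two blocks. By (6) with $\lambda=1$, with probability at least $1-2e^{-t}$,

$$\tfrac12n\mathcal L(Q)\le N_3+t\le2\,(n\mathcal L(Q)+t).\tag{8}$$

Condition also on the third block, and let $Z=\mathbb E_{f\sim Q}\,e^{-\hat\lambda N(f)}$. Averaging over the draw and the fourth block,

$$\mathbb E\Big[Z\exp\Big(\frac{\hat\lambda n\mathcal L(\hat f)}{1+\hat\lambda}\Big)\Big]=\mathbb E_{f\sim Q}\,\mathbb E\exp\Big(\frac{\hat\lambda n\mathcal L(f)}{1+\hat\lambda}-\hat\lambda N(f)\Big)\le1.$$

Jensen's inequality gives $-\ln Z\le\hat\lambda\,\mathbb E_QN(f)$. Apply Markov's inequality to the last display, and apply (6) to $\mathbb E_QN(f)$. With probability at least $1-2e^{-t}$,

$$n\mathcal L(\hat f)\le(1+\hat\lambda)\Big(\mathbb E_QN(f)+\frac t{\hat\lambda}\Big)\le(1+3\hat\lambda)\,n\mathcal L(Q)+\frac{4t}{\hat\lambda}.$$

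By (8), this gives $\mathcal L(\hat f)\le\mathcal L(Q)+K\rho(\mathcal L(Q),t)$. Combine this with (7) using (2). The total failure probability is at most $7e^{-t}=\delta$, and $t\le4\ln(1/\delta)$. ∎

### A.4 Proofs of Theorem 1(a) and of the Upper Bound in Theorem 2

Fix $h$ of type $(C,L_s,L_c)$. Suppose some weighted model satisfies $V_w\le\mathcal L(h)+KR$. Since $\mathcal L(h)\le L_s+L_c$ and risks are at most 1, Lemma 7 and (2) give

$$\mathcal L(\hat f)\le\mathcal L(h)+K(R+\mathcal E_\delta)$$

with probability at least $1-\delta$. It remains to exhibit such a model.

For $R>0$ and $L\ge0$, let $\eta(L)$ be the largest power of two not exceeding $R/(L+R)$. Whenever $\rho(L,d)\le R$,

$$\eta(L)\,L\le R,\qquad\frac d{M\eta(L)}\le\frac{2Ld}{MR}+\frac{2d}M\le4R.\tag{9}$$

Giving $h$ the margins $\eta_s=\eta(L_s)$ and $\eta_c=\eta(L_c)$ therefore yields

$$V_w\le\mathcal L(h)+2R+KD_w/M.$$

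**Theorem 1(a).** Take $R=\rho(L_s,d_s)+\rho(L_c,d_c)+\rho(L_{\min},\Lambda d_g)$. Then $\eta_{\max}=\eta(L_{\min})$. Since $R\ge d_g/M$,

$$\frac{\eta_{\max}}{\eta_{\min}}\le2\,\frac{L_{\max}+R}{L_{\min}+R}\le2e^\Lambda.$$

Thus $\ln(e\eta_{\max}/\eta_{\min})\le3\Lambda$, and (9) gives $D_w/M\le20R$. This proves the claim when $\mathcal E_s+\mathcal E_c+\mathcal E_g=R$.

Otherwise one of these three minima equals $C$ or $\bar C$, so $\mathcal E\ge\min\{C,\bar C\}$. By symmetry, assume $\bar C\le C$. If $\mathcal E_s=C$, then $\mathcal E\ge1/2$ and the claim is trivial.

If not, then $\mathcal E_s=\rho(L_s,d_s)$, and we use the standalone model $h_s$. Its risk is at most both $\mathcal L(h)+\bar C$ and $L_s+\bar C$. Apply (9) with $L=L_s+\bar C$ and $R=\rho(L,d_s)$, and then (2):

$$V_w\le\mathcal L(h)+\bar C+K\rho(L_s+\bar C,d_s)\le\mathcal L(h)+K(\bar C+\mathcal E_s)\le\mathcal L(h)+K\mathcal E.$$

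**Theorem 2.** Take $R=\rho(L_s,\kappa)+\rho(L_c,d_c)$. Then (9) gives $D_w/M\le8R$, which settles the case $\mathcal E_c=\rho(L_c,d_c)$.

If $\mathcal E_c=\bar C$, use $\langle+1,h_s,\Omega\rangle$ instead of $h$. It has type $(C,L_s,\bar C)$ and risk at most $\mathcal L(h)+\bar C$. The same argument applies with $R=\rho(L_s,\kappa)+\rho(\bar C,1)\le\bar C+3\rho(L_s,\kappa)$. ∎

## Appendix B. Proofs of the Lower Bounds

Since $\mathcal E$ is at most four times its largest term, it suffices to treat each nonzero term separately. Section B.2 adapts the classical construction of Devroye and Lugosi (1995). Section B.3 uses a sparse family, a device that also produces logarithms in Massart and Nédélec (2006).

### B.1 Common Setup

The input space consists of $d$ blocks of $k$ points and two padding points. The first padding point has label $-1$ and lies in every region. The second has label $+1$ and lies in none. Their masses bring the transparency to exactly $C$. Unless stated otherwise, $\mathcal H_s=\{-1\}$ and $\mathcal H_c=\{+1\}$.

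A uniformly random $\theta\in\{1,\dots,k\}^d$ marks one point in each block. Under $\mathcal D_\theta$, the marked points have positive label mean and the other block points have negative label mean. Let $\Omega_\theta$ consist of the unmarked block points and the first padding point. The family $\{\Omega_\theta\}$ has VC dimension at most $d$, because it cannot shatter two points of one block.

If $\hat f$ equals $+1$ at exactly one point of block $j$, let $\hat\theta_j$ be that point. Otherwise let $\hat\theta_j=1$. Whenever $\hat\theta_j\ne\theta_j$, the classifier $\hat f$ differs from the Bayes rule on block $j$.

We use two standard testing bounds (see Tsybakov, 2009), conditionally on the other coordinates of $\theta$. Both hold for randomized estimators.

- **Le Cam.** Suppose $k=2$, and the two laws of one example have Hellinger affinity at least $1-\alpha$, with $\alpha\le1/2$. Then $\mathbb P[\hat\theta_j\ne\theta_j]\ge\frac14(1-\alpha)^{2M}\ge\frac14e^{-4M\alpha}$.
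- **Fano.** Suppose each of the $k$ laws $P$ of one example satisfies $\mathrm{KL}(P\,\|\,P_0)\le\beta$ for a common law $P_0$. Then $\mathbb P[\hat\theta_j\ne\theta_j]\ge1-(M\beta+\ln2)/\ln k$.

If every coordinate is wrong with probability more than $0.15$, then at least $d/10$ coordinates are wrong with probability more than $1/20$. This holds on average over $\theta$, and hence for some fixed $\theta$.

Given $0\le L\le q\le1$ and $0<v\le q$, we put $a=\max\{L,v\}$ and $\gamma=\sqrt{v/a}$. Either $a=L$ or $\gamma=1$, so

$$a\le q,\qquad a(1-\gamma)\le L,\qquad a\gamma^2=v,\qquad a\gamma=\max\{\sqrt{Lv},\,v\}.\tag{10}$$

### B.2 Blocks of Two Points

Take $k=2$ and $v=\min\{q/2,\ d\tau/(8M)\}$, with $\tau$ specified below. Each block point has mass $a/(2d)$. Its label mean is $\gamma$ if it is marked and $-\gamma$ otherwise.

By (10), the blocks have total mass at most $q$ and Bayes error at most $L$. Each wrong coordinate adds at least $a\gamma/(2d)$ to the excess risk, and $a\gamma\ge\min\{q,\rho(L,d\tau)\}/K$.

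Changing one coordinate gives affinity $1-\frac ad(1-\sqrt{1-\gamma^2})\ge1-v/d$. So each coordinate is wrong with probability at least $\frac14e^{-\tau/2}$. For $\tau=1$, this exceeds $0.15$. For $d=1$ and $\tau=\ln(1/\delta)$, it equals $\sqrt\delta/4>\delta$. In both cases, for some $\theta$,

$$\text{the excess risk is at least }\min\{q,\rho(L,d\tau)\}/K\text{ with probability more than }\delta.\tag{11}$$

**The terms $\mathcal E_s$ and $\mathcal E_c$.** Take $(q,L,d,\tau)=(C,L_s,d_s,1)$. Use a single region containing all blocks, and let $\mathcal H_s$ consist of the $2^d$ Bayes rules. Then (11) gives $\mathcal E_s$. The term $\mathcal E_c$ is symmetric.

**The term $\mathcal E_\delta$.** The same two constructions, with $d=1$ and $\tau=\ln(1/\delta)$, give each summand of

$$E'=\min\{C,\rho(L_s,\tau)\}+\min\{\bar C,\rho(L_c,\tau)\}.$$

We have $E'\ge\min\{1/2,\tau/M\}$. Since $L_s\le C$, we also have $\sqrt{L_s\tau/M}\le\min\{C,\rho(L_s,\tau)\}+\tau/M$, and likewise for $L_c$. So $\rho(L_s+L_c,\tau)\le E'+3\tau/M$, and therefore $\mathcal E_\delta\le4E'$.

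**The term $\mathcal E_g$ when $\Lambda<4$.** Take $(q,L,d,\tau)=(\min\{C,\bar C\},L_{\min},d_g,1)$ and $\mathcal P=\{\Omega_\theta\}$. Then (11) suffices, because $\rho(L,\Lambda d)\le4\rho(L,d)$.

**Optimality in Theorem 2.** Use the single-region constructions with $d_s=\lfloor\kappa\rfloor$. They satisfy $|\mathcal H_s||\mathcal P|\le e^\kappa$. If $C\ge\kappa/M$, then $\rho(L_s,\kappa)\le2C$. Since also $\kappa\le2d_s$, we get $\rho(L_s,\kappa)\le2\mathcal E_s$.

### B.3 Large Blocks: the Term $\mathcal E_g$ when $\Lambda\ge4$

Exchanging the two components and complementing the regions if necessary, assume $L_c\le L_s$. Take $\mathcal P=\{\Omega_\theta\}$ and

$$d=d_g,\quad q=\min\{C,\bar C\},\quad L=L_c,\quad v=\min\Big\{q,\frac{\Lambda d}{24M}\Big\},\quad k=1+\Big\lfloor\frac{L_s}a\Big\rfloor.$$

Each block point has mass $a/d$. Its label mean is $\gamma$ if it is marked and $-\gamma/2$ otherwise.

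The marked points have total mass $a\le\bar C$ and Bayes error $a(1-\gamma)/2\le L_c$. The unmarked points have total mass $(k-1)a\le L_s\le C$. So, after padding, the Bayes rule $\langle+1,-1,\Omega_\theta\rangle$ has type $(C,L_s,L_c)$.

Since $a\le\Lambda(L_c+d/M)$ and $\Lambda\ge4$,

$$k\ge\frac{L_s}a\ge\frac{e^\Lambda-e}\Lambda\ge e^{\Lambda/2}.$$

For block $j$, let $P_0$ be the law in which every point of that block has label mean $-\gamma/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we have

$$\mathrm{KL}(\mathcal D_\theta\,\|\,P_0)\le\frac ad\cdot\frac{(3\gamma/4)^2}{(1-\gamma^2/4)/4}\le\frac{3v}d=:\beta,\qquad M\beta\le\frac\Lambda8\le\frac{\ln k}4.$$

As $\ln k\ge2$, Fano's inequality shows that each coordinate is wrong with probability at least $3/4-(\ln2)/2>0.15$.

Each wrong coordinate costs at least $a\gamma/(2d)$. So, for some $\theta$, the excess risk is at least $a\gamma/20$ with probability more than $1/20$. By (10), $a\gamma\ge\mathcal E_g/K$. This completes the proof of Theorem 1(b). ∎

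### B.4 Proof of Proposition 3

Here we use $d$ pairs of points and no padding. All labels are $+1$. Let $\mathcal H_s=\{+1\}$ and $\mathcal H_c=\{-1\}$, and let $\mathcal P$ consist of the $2^d$ regions containing exactly one point of each pair.

Put $\gamma=\sqrt{d/(8M)}$. In pair $j$, the point $\theta_j$ has mass $(1+\gamma)/(2d)$ and the other point has mass $(1-\gamma)/(2d)$. The triplet $h$ whose region contains the heavier points has $L_s=0$. Any other triplet loses $\gamma/d$ for each pair in which it selects the lighter point.

Changing one coordinate of $\theta$ gives affinity at least $1-\gamma^2/d=1-1/(8M)$. By Le Cam's bound, each selection is wrong with probability at least $\frac14e^{-1/2}>0.15$. Hence, for some $\theta$, the excess risk is at least $\gamma/10\ge\frac1{30}\sqrt{d/M}$ with probability more than $1/20$. ∎
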